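# The Intrinsic Nonmonotone Conjugate Gradient Method on the Stiefel Manifold Can Converge to a Wrong Eigenspace from Random Starts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mei recently proposed a nonmonotone conjugate gradient (CG) method on the Stiefel manifold $St(n,p)$ whose transport is the inverse QR retraction, and proved that its scaled version has a first-order critical accumulation point. We show that this conclusion cannot be improved to second-order criticality, even for the symmetric eigenvalue problem and a uniformly random start. We work in exact arithmetic with zero stopping tolerances, and otherwise use the published parameters and Barzilai–Borwein steps. For each fixed $p$, we construct badly scaled matrices with four distinct eigenvalues for which the iterates converge to a non-dominant eigenspace with probability at least $1-e^{-cn}$ when $n$ is large. For $p=1$, we also give a sharp safeguard. If the line search enforces $\alpha_k\beta_k\le1$, the scaled method finds a dominant eigenvector from every start that is not orthogonal to the dominant eigenspace. No constant larger than $1$ gives this guarantee for all admissible parameters.

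**Keywords:** Riemannian optimization; Stiefel manifold; conjugate gradient method; inverse retraction; symmetric eigenvalue problem

**MSC:** 65F15; 65K05; 90C30

## 1. Introduction

This paper concerns the problem

$$\min_{X\in St(n,p)}f(X),\qquad St(n,p)=\{X\in\mathbb R^{n\times p}\mid X^TX=I_p\},\tag{1}$$

and in particular the symmetric eigenvalue problem

$$\min_{X\in St(n,p)}-\operatorname{tr}(X^TAX),\qquad A=A^T.\tag{2}$$

Every critical point of (2) is either a global minimizer or a strict saddle point, that is, a point where the Riemannian Hessian has a negative eigenvalue. One therefore expects a randomly started descent method to solve (2).

Riemannian CG methods differ in how they carry the previous direction to the new tangent space [1,2]. Sato and Iwai [3] obtained global convergence by scaling the transported vector. Zhu [4] extended Dai's nonmonotone CG method [5] to the Stiefel manifold. Zhu and Sato [6] replaced the transported direction by $-\alpha_k^{-1}R_{X_{k+1}}^{-1}(X_k)$, where $R$ is a retraction and $\alpha_k$ is the step length. Mei [7] used the vector $R_{X_{k+1}}^{-1}(X_k)$ itself, with Dai's parameter, a Barzilai–Borwein trial step [8] and a nonmonotone line search [9]. Theorem 2 of [7] states that the scaled version satisfies $\liminf_k\|\operatorname{grad}f(X_k)\|=0$ under a Lipschitz assumption.

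Stronger conclusions are known for other methods. Lee et al. [10] proved that gradient descent with a small constant step avoids strict saddle points from almost every start. O'Neill and Wright [11] obtained a similar result for the heavy-ball method. Muşat and Boumal treated Riemannian gradient descent with a modified Armijo search [12] and non-autonomous iterations [13]. They also gave a function for which one exceptional step size maps an open set onto a saddle point [12, Remark 6]. None of these results covers the method of [7]. We know of no published example in which a line-search gradient or CG method converges to a wrong solution of (2) from an open set of starts.

The transported vector in [7] points back towards the previous iterate. When its weight $\alpha_k\beta_k$ exceeds one, it can cancel the component of the iterate along directions of negative curvature. We show that the method can repeat this cancellation forever. Our contributions, all in exact arithmetic with zero stopping tolerances, are the following.

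(i) With the parameters and trial steps of [7], a Morse–Bott saddle whose nonzero Hessian eigenvalues cluster at three explicit values attracts an open set of initial points (Theorem 1).

(ii) This happens in problem (2) for an open set of matrices whenever $n\ge p+3$. For fixed $p$, large $n$ and suitable matrices, it happens with probability at least $1-e^{-cn}$ from a uniformly random start (Theorem 2).

(iii) For (2) with $p=1$, the extra test $\alpha_k\beta_k\le1$ makes the scaled method converge to a global minimizer from every start that is not orthogonal to the dominant eigenspace (Theorem 3). Any larger constant fails for suitable parameters (Corollary 1).

Our matrices are badly scaled, and we do not estimate the size of the open sets or the dimension needed in (ii). The examples limit what can be proved about the method. They do not measure how often it fails in practice.

Two of our tools come from earlier work. The study of gradient methods through their normalized iterates goes back to Akaike [14], and Li and Wang [15] used periodic normalized orbits as counterexamples for cyclic steepest descent. Dai et al. [16] compared a nonlinear iteration with its quadratic model over a fixed number of steps near a minimizer.

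Section 2 recalls the method and derives its quadratic model. Section 3 constructs a six-step cycle of the model, and Section 4 transfers it to the manifold. Section 5 treats the eigenvalue problem, and Section 6 concludes.

## 2. Notation and Preliminaries

We use the Frobenius inner product and norm on $\mathbb R^{n\times p}$ and the induced metric on $St(n,p)$. All objective functions are smooth. The retraction $R_X(V)$ is the Q factor of $X+V$, where the triangular factor has positive diagonal.

If $X'=R_X(V)$, there is a unique $\mathcal T_{X'}(X)\in T_{X'}St(n,p)$ such that $R_{X'}(\mathcal T_{X'}(X))=X$ [7, Theorem 1]. This is the intrinsic vector transport. Along a run we write

$$f_k=f(X_k),\qquad g_k=\operatorname{grad}f(X_k),\qquad D_k=-\langle g_k,\eta_k\rangle,\qquad F_k=\max_{0\le i\le\min\{m-1,k\}}f_{k-i}.$$

**Algorithm 1** (IRNCG and ISRNCG [7]). Choose $\delta,\lambda\in(0,1)$, an integer $m\ge1$, numbers $0<\alpha_{\min}<\bar\alpha_0<\alpha_{\max}$ and $X_0\in St(n,p)$. Set $\eta_0=-g_0$ and $\beta_0=0$. While $g_k\ne0$, do the following.

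1. Let $\alpha_k$ be the first $\alpha$ among $\bar\alpha_k,\lambda\bar\alpha_k,\lambda^2\bar\alpha_k,\dots$ such that
$$f(R_{X_k}(\alpha\eta_k))\le F_k-\delta\alpha D_k.\tag{3}$$
Set $X_{k+1}=R_{X_k}(\alpha_k\eta_k)$.
2. Set $T_{k+1}=\mathcal T_{X_{k+1}}(X_k)$. Put $s_{k+1}=1$ in IRNCG, and $s_{k+1}=\min\{1,\|\eta_k\|/\|T_{k+1}\|\}$ in the scaled version ISRNCG.
3. Compute
$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{D_k+\max\{0,s_{k+1}\langle g_{k+1},T_{k+1}\rangle\}},\qquad \eta_{k+1}=-g_{k+1}+\beta_{k+1}s_{k+1}T_{k+1}.$$
4. Choose the next trial step $\bar\alpha_{k+1}\in[\alpha_{\min},\alpha_{\max}]$.

Unless stated otherwise, Step 4 uses the rule proposed in [7]:

$$\bar\alpha_{k+1}=\max\Big\{\alpha_{\min},\ \min\Big\{\alpha_{\max},\ \frac{\alpha_k\|\eta_k\|^2}{|\langle g_{k+1}-g_k,\eta_k\rangle|}\Big\}\Big\}.\tag{4}$$

**Table 1.** The parameters used in [7].

| $\delta$ | $\lambda$ | $m$ | $\alpha_{\max}$ | $\alpha_{\min}$ | $\bar\alpha_0$ |
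|---|---|---|---|---|---|
| $10^{-4}$ | $1/5$ | $2$ | $1$ | $10^{-20}$ | $10^{-3}$ |

**Definition 1.** A critical point $X_*$ is *Morse–Bott* if the critical points near it form a submanifold $\mathcal N$ with $T_{X_*}\mathcal N=\ker\operatorname{Hess}f(X_*)$. This includes every critical point with a nonsingular Hessian.

At such a point, let $H$ be the Hessian, extended by zero on the normal space to a symmetric operator on $\mathbb R^{n\times p}$. Let $\Pi$ be the orthogonal projector onto its range.

**Lemma 1.** *Let $X_*$ be Morse–Bott, $V\in T_XSt(n,p)$ and $X'=R_X(V)$. As $X\to X_*$ and $V\to0$,*

$$\begin{aligned}
X'-X&=V+o(\|V\|),\qquad \mathcal T_{X'}(X)=-V+o(\|V\|),\\
\operatorname{grad}f(X')-\operatorname{grad}f(X)&=HV+o(\|V\|),\\
f(X')-f(X)&=\langle\operatorname{grad}f(X),V\rangle+\tfrac12\langle V,HV\rangle+o(\|V\|^2),\\
\operatorname{grad}f(X)&=\Pi\operatorname{grad}f(X)+o(\|\operatorname{grad}f(X)\|).
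\end{aligned}$$

**Proof.** The first line follows from $DR_X(0)=\mathrm{id}$, the inverse function theorem and the uniqueness of the transport. The second holds because $\operatorname{grad}f$ is a $C^1$ map into $\mathbb R^{n\times p}$ whose differential at a critical point is the Hessian. The third is Taylor's formula for $f\circ R_X$, whose Hessian is continuous in $(X,V)$ and equals $\operatorname{Hess}f(X_*)$ at $(X_*,0)$.

For the last line, let $\hat X$ be a point of $\mathcal N$ nearest to $X\notin\mathcal N$, and put $E=X-\hat X$. Every limit of $E/\|E\|$ is tangent to $St(n,p)$ at $X_*$ and orthogonal to $T_{X_*}\mathcal N$, so it lies in the range of $H$. Hence $\|E\|=O(\|HE\|)$. The claim follows from $\operatorname{grad}f(X)=HE+o(\|E\|)$. □

Put $d_k=-\eta_k$ and $\mu_{k+1}=\alpha_k\beta_{k+1}$. Dropping the error terms in Lemma 1 and taking $s_{k+1}=1$ gives the *quadratic model*

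$$\begin{gathered}
g_{k+1}=\Pi g_k-\alpha_kHd_k,\qquad d_{k+1}=g_{k+1}-\mu_{k+1}d_k,\\
\mu_{k+1}=\frac{\alpha_k\|g_{k+1}\|^2}{D_k+\alpha_k\max\{0,\langle g_{k+1},d_k\rangle\}},\qquad D_k=\langle g_k,d_k\rangle .
\end{gathered}\tag{5}$$

Its trial step $\bar\alpha_{k+1}$ is $\|d_k\|^2/|\langle d_k,Hd_k\rangle|$, clipped as in (4). A step $\alpha$ changes the model objective by

$$-\alpha D_k(1-\theta/2),\qquad\text{where }\theta=\alpha\langle d_k,Hd_k\rangle/D_k.$$

Thus (3) accepts the step if $\theta<2(1-\delta)$. When $F_k=f_k$, it rejects the step if $\theta>2(1-\delta)$.

A *state* is a triple $(g,d,\bar\alpha)$. The model commutes with multiplication of $(g,d)$ by a positive number.

## 3. A Six-Step Cycle of the Quadratic Model

The construction depends on a number $\gamma\in(1,2)$ and a small number $h=\lambda^j$, where $j$ is a positive integer.

**Assumption 1.** *The trial steps are given by (4), $m=2$, and one of the following holds.*

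*(a) The parameters are those of Table 1, $\gamma=3/2$ and $h=5^{-4}$.*

*(b) We have $\max\{1,2\lambda(1-\delta)\}<\gamma<2(1-\delta)$. No number $\gamma\bar\alpha_0\lambda^i$ with $i\in\mathbb Z$ equals $1$ or $2(1-\delta)$. The integer $j$ is sufficiently large in terms of $\gamma,\delta,\lambda,\bar\alpha_0$, and $\alpha_{\min}\le h^5/4$.*

We treat both cases together. The symbol $O_c(t)$ denotes a scalar or vector of norm at most $Ct$. In case (a), $C=c$. In case (b), $C$ is a constant independent of $j$, and the subscripts may be ignored.

Set

$$a=h^{-2},\qquad b=\gamma h^{-5},\qquad\kappa=b/a,\qquad\text{so that}\qquad \kappa/a=\gamma/h,\quad h\kappa^2/b=\gamma.\tag{6}$$

Let $\nu\in\big(\frac1{\gamma-1},\frac1{\gamma-1}+h\big)$ be a root of

$$(1+\nu)(1+\nu h/\kappa)=\gamma\nu(1-1/\kappa)^2.\tag{7}$$

It exists because, on this interval, the left side minus the right side equals $1-(\gamma-1)\nu$ plus a positive term $O_5(h^3)$. In case (a), $a=5^8$, $b=\frac32\cdot5^{20}$ and $2<\nu<2.002$.

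Fix an orthogonal decomposition $\mathbb R^{n\times p}=E_a\oplus E_b\oplus E_-\oplus E_0$ whose first three summands are nonzero. Let $H_0$ act on the four summands as $a$, $b$, $-\nu a$ and $0$. We write

$$g_k=(u_k,w_k,y_k,z_k),\qquad d_k=(U_k,W_k,Y_k,Z_k).$$

Six iterations will change the ratio $\rho=\|u\|^2/\|w\|^2$ approximately to

$$\Phi(\rho)=\frac{\gamma^2\omega}{(\gamma-1)^2\big(\omega+\gamma(\gamma-1)\big)^2},\qquad\text{where }\omega=\frac{(1+\rho)^2}{\rho}.$$

We need a compact interval $I$ that $\Phi$ maps into its interior. In case (a), take $I=[1,2]$. Then $4\le\omega\le4.5$ and $\Phi(I)\subset[1.46,1.60]$. In case (b), take $I=[M^{-2},M^2]$ with $M=2/(\gamma-1)>2$. Then $2\le\sqrt\omega\le M+1/M$, and

$$\frac1M<\Phi(\rho)^{-1/2}=\frac{\gamma-1}{\gamma}\sqrt\omega+\frac{(\gamma-1)^2}{\sqrt\omega}\le\frac{M+1/M+1}2<M.$$

For $\tau\ge0$, let $K_\tau$ be the set of states with $u,w\neq0$ and

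$$\rho\in I,\quad\|(U-u,W-w)\|\le h^9\|u\|,\quad|b\bar\alpha-1|\le h^9,\quad\max\{\|y\|,\|Y\|,\|z\|,\|Z\|\}\le\tau\|u\|.\tag{8}$$

Its section $\|u\|=1$ is compact.

**Definition 2.** A run of $l$ model iterations, started with $F_0=f_0$, is *regular* if:

1. every test (3) is decided by a strict inequality;
2. $D_k>0$, $\langle d_k,Hd_k\rangle>0$ and $\alpha_k<1$ for $0\le k<l$;
3. $\alpha_k\beta_k<\gamma$ for $1\le k\le l$, where $\alpha_l$ means $\bar\alpha_l$.

With $\Pi$ fixed, regularity persists under small changes of the initial state and of $H$, and a regular run depends continuously on both.

**Lemma 2.** *Suppose Assumption 1 holds and $H=H_0$. From any state in $K_0$, six iterations form a regular run that accepts its first trial step. The final state satisfies the first three conditions in (8) strictly, and $\|u_6\|<\|u_0\|/2$.*

**Proof.** Write $u=u_0$ and $w=w_0$, and normalize so that $\|u\|=1$ and $\|w\|^2=1/\rho$. The components in $E_-\oplus E_0$ stay zero. The new trial steps therefore lie in $[1/b,1/a]$ and are never clipped. They satisfy

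$$b\bar\alpha_{k+1}-1=\frac{(\kappa-1)\|U_k\|^2}{\|U_k\|^2+\kappa\|W_k\|^2},\qquad1-a\bar\alpha_{k+1}=\frac{(\kappa-1)\|W_k\|^2}{\|U_k\|^2+\kappa\|W_k\|^2}.\tag{9}$$

When a step nearly annihilates a component, we use the exact identities

$$u_{k+1}=(u_k-U_k)+(1-a\alpha_k)U_k,\qquad w_{k+1}=(w_k-W_k)+(1-b\alpha_k)W_k,\tag{10}$$

together with $g_k-d_k=\mu_kd_{k-1}$ for $k\ge1$. In iterations 0, 1 and 2, the term added to $D_k$ in the denominator of (5) is $O_3(h^5)$.

*Iteration 0.* We have $D_0=\frac{1+\rho}\rho(1+O_1(h^9))$ and $\theta\le b\bar\alpha_0\|d_0\|^2/D_0\le1+h$. The trial step is accepted, and

$$u_1=u+O_1(h^3),\qquad w_1=O_3(h^9),\qquad\mu_1=\frac{\rho}{b(1+\rho)}(1+O_3(h^3)),$$

$$U_1=u+O_2(h^3),\qquad W_1=-\frac{\rho}{b(1+\rho)}(w+O_4(h^3)),\qquad b\bar\alpha_1=(1+\rho)(1+O_2(h^3)).$$

*Iteration 1.* Here $D_1=1+O_4(h^3)$ and $\theta\le h$. The trial step is accepted, and

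$$u_2=u+O_4(h^3),\qquad w_2=\frac\rho b(w+O_7(h^3)),\qquad\mu_2=\frac{1+\rho}b(1+O_{16}(h^3)),$$

$$U_2=u+O_5(h^3),\qquad W_2=\frac\rho b(w+O_8(h^3)),\qquad a\bar\alpha_2=1+O_1(h^7).$$

*Iteration 2.* Here $D_2=1+O_{10}(h^3)$ and $\theta=1+O_1(h)$. The trial step is accepted, and $f_2-f_3\ge h^2/3$. By (10),

$$u_3=\mu_2U_1+(1-a\alpha_2)U_2=\frac{1+\rho}b(u+O_1(h^2)),\qquad w_3=-\frac\rho a(w+O_9(h^3)).$$

Put $\ell=\|w_3\|$ and $\hat w=w_3/\ell$. Then $\ell^2=\rho a^{-2}(1+O_{26}(h^3))$ and $\mu_3=O_3(h^6)$. Hence

$$U_3=\frac{1+\rho}b(u+O_3(h)),\qquad W_3=\ell(\hat w+O_3(h^9)),\qquad a\bar\alpha_3=1+O_2(h^7).$$

*Iteration 3.* We have $D_3=\ell^2(1+O_3(h^6))$. The trial step has $\theta>\kappa/2>2$, so it increases the objective. However,

$$\tfrac12\bar\alpha_3^2\langle d_3,H_0d_3\rangle=O_2(h^3)<h^2/3\le F_3-f_3,$$

so the nonmonotone test accepts it. We obtain

$$u_4=\mu_3U_2+(1-a\alpha_3)U_3=O_4(h^6),\qquad w_4=-(\kappa-1)\ell(\hat w+O_3(h^7)).$$

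Since $\langle g_4,d_3\rangle<0$, (5) and (9) give

$$\mu_4=\frac{(\kappa-1)^2}a(1+O_4(h^6)),\qquad b\bar\alpha_4=1+O_3(h^6).\tag{11}$$

By (6),

$$U_4=-\frac{\gamma\kappa}h\cdot\frac{1+\rho}b(u+O_4(h)),\qquad W_4=-\frac{\gamma\kappa}h\,\ell(\hat w+O_1(h)).$$

*Iteration 4.* Now $F_4=f_4$, because $m=2$ and $f_4>f_3$. Moreover,

$$D_4=\frac{\gamma\kappa^2\ell^2}h(1+O_2(h)),\qquad\langle d_4,H_0d_4\rangle=\frac{b\gamma^2\kappa^2\ell^2}{h^2}(1+O_3(h)).$$

The step $\lambda^i\bar\alpha_4$ thus has $\theta=\gamma\lambda^{i-j}(1+O_6(h))$. Since $\gamma<2(1-\delta)<\gamma/\lambda$, it is rejected for $i<j$ and accepted for $i=j$. By (11),

$$a\alpha_4=\frac h\kappa(1+O_3(h^6)),\qquad a\alpha_4\mu_4=\gamma(1-1/\kappa)^2(1+O_8(h^6)).\tag{12}$$

It follows that

$$u_5=\gamma\frac{1+\rho}b(u+O_7(h)),\qquad w_5=(\gamma-1)\kappa\ell(\hat w+O_4(h)).$$

Again $\langle g_5,d_4\rangle<0$, so

$$\mu_5=\frac{(\gamma-1)^2h^2}{\gamma b}(1+O_{11}(h)),\qquad w_5-W_5=\mu_5W_4=-\frac{\gamma(\gamma-1)^2}\kappa\,\ell(\hat w+O_{13}(h)),$$

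$$U_5=\gamma\frac{1+\rho}b(u+O_8(h)),\qquad W_5=(\gamma-1)\kappa\ell(\hat w+O_5(h)),\qquad b\bar\alpha_5-1=\frac\omega{\kappa^2}(1+O_{11}(h)).$$

*Iteration 5.* Since $\|d_5-g_5\|=O_1(h^6)\|g_5\|$, we have $\theta\le1+h$, and the trial step is accepted. The two terms for $w_6$ in (10) have the same sign at leading order. Therefore

$$u_6=(1+\rho)h^5(u+O_8(h)),\qquad w_6=-\frac{(\gamma-1)\big(\omega+\gamma(\gamma-1)\big)}\kappa\,\ell(\hat w+O_{17}(h)).\tag{13}$$

Thus $\|u_6\|<1/2$ and $\|u_6\|^2/\|w_6\|^2=\Phi(\rho)(1+O_{60}(h))$. This ratio lies in the interior of $I$; in case (a), it lies in $[1.3,1.8]$. By (5) and (9),

$$\mu_6=O_{25}(h^{17}),\qquad\|d_6-g_6\|=O_6(h^{11})\|u_6\|,\qquad b\bar\alpha_6-1=O_{20}(h^{12}).$$

So the second and third conditions in (8) hold strictly.

Finally, $\alpha_k\beta_k=\mu_k\alpha_k/\alpha_{k-1}$ is $O_2(h^2)$ for $k\ne4$. For $k=4$, it equals $\gamma(1-1/\kappa)^2(1+O_9(h^6))<\gamma$. The run is therefore regular. □

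Six iterations shrink the components of positive curvature by a factor of order $h^5$. We now show that they shrink the component of negative curvature even more.

**Lemma 3.** *Suppose Assumption 1 holds and $H=H_0$. There is $\tau>0$ such that, from any state in $K_\tau$, six iterations form a regular run that accepts its first trial step, ends in the interior of $K_\tau$, and has $\|u_6\|<\|u_0\|/2$.*

**Proof.** The components in $E_-$ obey

$$y_{k+1}=y_k+\nu a\alpha_kY_k,\qquad Y_{k+1}=y_{k+1}-\mu_{k+1}Y_k.\tag{14}$$

First freeze the scalars $\alpha_k,\mu_k$ at the values generated by a state in $K_0$ with $\|u_0\|=1$. Then (14) is linear, and we may assume $\|y_0\|,\|Y_0\|\le1$.

The estimates in Lemma 2 give $\|y_2\|,\|Y_2\|\le1+h$, and then

$$y_3=O_4(1),\qquad Y_3=y_3+O_4(h^6),\qquad y_4=(1+\nu)y_3+O_9(h^6),\qquad Y_4=O_{10}(h^{-4}).$$

By (12),

$$\begin{aligned}
y_5&=(1+\nu a\alpha_4)y_4-\nu a\alpha_4\mu_4Y_3\\
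&=\big[(1+\nu h/\kappa)(1+\nu)-\gamma\nu(1-1/\kappa)^2\big]y_3+O_{120}(h^6).
\end{aligned}$$

The bracket vanishes by (7). Consequently $Y_5=O_2(h^3)$, and both $y_6$ and $Y_6$ are $O_{125}(h^6)$. In $E_0$, we have $z_6=0$ and $Z_6=\mu_1\cdots\mu_6Z_0=O_1(h^6)\|Z_0\|$.

By (13), the linear map

$$(y_0,Y_0,z_0,Z_0)\longmapsto(y_6,Y_6,z_6,Z_6)/\|u_6\|$$

has norm $O_{65}(h)<1/4$ with respect to the maximum norm in (8).

Now let the scalars vary with the state. By continuity and compactness of the section $\|u_0\|=1$, this norm remains below $1/2$ on $K_\tau$ for small $\tau>0$. The strict conclusions of Lemma 2 also persist. Hence all four conditions in (8) hold strictly at the final state. □

The algorithm starts with $d_0=g_0$ and a prescribed trial step, so we must check that it can reach $K_\tau$. Let $\sigma$ be the largest number $\gamma\bar\alpha_0\lambda^i$, $i\in\mathbb Z$, below $2(1-\delta)$. It is independent of $j$ and differs from $1$. In case (a), $\sigma=15/16$. Let $\rho_*$ be the midpoint of $I$, and put

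$$\xi=\sqrt{\rho_*}\,\sigma(1-\sigma)^2/b.$$

**Lemma 4.** *Suppose Assumption 1 holds and $H=H_0$. Let $g_0=d_0=(u,w,0,0)$ with $\|u\|=\xi$ and $\|w\|=1$, and use the initial trial step of Algorithm 1. Then two iterations form a regular run that ends in the interior of $K_\tau$, for every $\tau>0$.*

**Proof.** A first step $\alpha$ has $\theta=b\alpha(1+O_1(h^{10}))$. Since $b=\gamma\lambda^{-5j}$ and $b\bar\alpha_0>2$, the search selects $\alpha_0=\sigma/b$, with all tests strict. Hence

$$g_1=\big((1-\sigma/\kappa)u,(1-\sigma)w,0,0\big),\qquad\mu_1=\frac{\sigma(1-\sigma)^2}b(1+O_1(h^5)),\qquad b\bar\alpha_1=1+O_1(h^{10}).$$

The next trial step has $\theta\le1+h$ and is accepted. By (10),

$$u_2=(1+O_2(h^3))u,\qquad w_2=\frac{\sigma(1-\sigma)^2}b(1+O_1(h^3))w.$$

Thus $\|u_2\|^2/\|w_2\|^2=\rho_*(1+O_7(h^3))$. Equations (5) and (9) give $\|d_2-g_2\|=O_1(h^{10})\|u_2\|$ and $b\bar\alpha_2=1+O_1(h^{10})$. Finally, $\alpha_1\beta_1$ and $\bar\alpha_2\beta_2$ are $O_1(h^5)$. □

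**Remark 1.** The cancellation in Lemma 3 depends on the minus sign in (14). With the sign used by Zhu and Sato [6] and $\beta_k\ge0$, all coefficients in (14) are nonnegative. Since a run starts with $Y_0=y_0$, the norm $\|y_k\|$ then never decreases in the model.

## 4. Convergence to Strict Saddle Points

In this section, we pass from the model to the manifold.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $n$ and $p$. There is $r>0$ with the following property. Let $X_*$ be a Morse–Bott critical point of $f$ whose set of nonzero Hessian eigenvalues is within Hausdorff distance $r$ of $\{a,b,-\nu a\}$. Then there is a nonempty open set $\mathcal O\subset St(n,p)$ such that, for every $X_0\in\mathcal O$:*

1. *IRNCG and ISRNCG generate the same infinite sequence, and $\alpha_k\beta_k<\gamma$ for all $k$;*
2. *the sequence converges R-linearly to a strict saddle point in $\mathcal N$.*

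*If the Hessian at $X_*$ is nonsingular, the limit is $X_*$.*

**Proof.** Let $E_a,E_b,E_-$ be the spectral subspaces of $H$ for the three clusters, and let $E_0=\ker H$. Then $H$ and $H_0$ have the same range, and their difference has operator norm at most $r$.

By compactness, Lemmas 3 and 4 remain true with $H$ in place of $H_0$ when $r$ is small. Up to orthogonal transformations, there are only finitely many choices of the decomposition and of the vectors in Lemma 4. Hence $r$ can be chosen independently of $f$.

We use this fixed decomposition for the state $(g_k,-\eta_k,\bar\alpha_k)$ of Algorithm 1.

*Claim.* There are $r_1,C>0$ with the following property. Suppose $\|X_k-X_*\|<r_1$ and the state at time $k$ lies in $K_\tau$. Then:

- the trial step at time $k$ is accepted, and the state at time $k+6$ lies in $K_\tau$;
- $\|u_{k+6}\|\le\|u_k\|/2$, and $\|X_{k+i}-X_k\|\le C\|u_k\|$ for $1\le i\le6$;
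- $s_{k+i}=1$ for $1\le i\le6$, $\alpha_{k+i}\beta_{k+i}<\gamma$ for $1\le i\le5$, and $\bar\alpha_{k+6}\beta_{k+6}<\gamma$.

To prove this, take $C$ larger than the maximum of $\sum_{i=0}^5\alpha_i\|d_i\|$ over model runs from the section $\|u_0\|=1$ of $K_\tau$. If no $r_1$ works, there is a sequence of violating configurations whose base points tend to $X_*$. Their gradients tend to zero. Divide their gradients and directions by $\|u_k\|$, and their objective differences by $\|u_k\|^2$. Along a subsequence, the normalized states converge to a state in $K_\tau$.

We compare these runs with the model run from the limiting state, one iteration at a time. By Lemma 1, the normalized objective change at each trial step converges to that of the model. The first trial step passes the test strictly with reference value $f_k$, so it also passes with $F_k\ge f_k$. Since $m=2$, all later reference values belong to the block itself. The model decides its finitely many tests strictly, so the actual decisions eventually agree with it.

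The ratio $\|T_{k+i+1}\|/\|\eta_{k+i}\|$ converges to a model step length, which is less than one. The scaling is therefore eventually inactive. All denominators in the model run are positive, so Lemma 1 shows that the next normalized gradient, direction and trial step converge to those of the model, as does the next $\beta$. After six iterations, the strict conclusions of Lemma 3 contradict the choice of the sequence. This proves the claim.

Next choose $u,w$ as in Lemma 4. Let $V_*$ be the unit vector in the range of $H$ for which $HV_*$ is a positive multiple of $(u,w,0,0)$. It is tangent at $X_*$, so the open set

$$\mathcal O=\Big\{X_0\in St(n,p)\ \Big|\ 0<\|X_0-X_*\|<r_2,\ \ \Big\|\frac{X_0-X_*}{\|X_0-X_*\|}-V_*\Big\|<r_2\Big\}\tag{15}$$

is nonempty for every $r_2>0$.

As $r_2\to0$, the normalized initial states converge uniformly to the state in Lemma 4. The comparison above applies to the first two iterations, where $F_0=f_0$. Thus, for small $r_2$, these iterations are unscaled, $\alpha_1\beta_1<\gamma$, $\bar\alpha_2\beta_2<\gamma$, and the state at time 2 lies in $K_\tau$. We may also assume

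$$\|X_2-X_*\|+2C\|u_2\|<r_1.$$

By induction, the claim applies at every time $2+6i$. Indeed, $\|u_{2+6i}\|\le2^{-i}\|u_2\|$, so the displacements of the blocks sum to at most $2C\|u_2\|$.

The sequence is infinite because $u_{2+6i}\ne0$. It converges R-linearly, and its limit is critical because $g_{2+6i}\to0$. If $r_1$ is small, the limit lies in $\mathcal N$, and its Hessian has a negative eigenvalue by continuity. □

## 5. Symmetric Eigenvalue Problem

We first apply Theorem 1 to problem (2), and then show how to prevent the failure when $p=1$.

### 5.1. Failure from Random Initial Points

For positive integers $n_0,\dots,n_3$, put

$$A(n_0,n_1,n_2,n_3)=\tfrac12\operatorname{diag}\big(0\cdot I_{n_0},\,-aI_{n_1},\,-bI_{n_2},\,\nu aI_{n_3}\big).\tag{16}$$

The last block gives the dominant eigenspace, by which we mean the eigenspace of the largest eigenvalue. Adding a multiple of the identity to $A$ does not change the iterates, so the examples can also be made positive definite.

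**Theorem 2.** *Suppose Assumption 1 holds, for example with the parameters of Table 1. Fix $p\ge1$, and apply IRNCG or ISRNCG to (2).*

1. *For every $n\ge p+3$, there is a nonempty open set of symmetric matrices $A$, each of which has a nonempty open set of initial points from which the iterates converge to a strict saddle point.*
2. *There are $c>0$ and $N$ such that, for every $n\ge N$, some matrix $A_n$ of order $n$ and of the form (16) has the following property. If $X_0$ is uniformly distributed on $St(n,p)$, then, with probability at least $1-e^{-cn}$, the iterates converge R-linearly to a point $X_\infty$ with $A_nX_\infty=0$. Thus $X_\infty$ is orthogonal to the dominant eigenspace, and $f(X_\infty)-\min f=p\nu a/2$.*

*All these runs satisfy $\alpha_k\beta_k<\gamma$ for every $k$.*

**Proof.** The critical points of (2) are the orthonormal bases of invariant subspaces. Suppose $AX_*=X_*\Lambda$, let $X_\perp$ complete $X_*$ to an orthogonal matrix, and put $A_\perp=X_\perp^TAX_\perp$. For skew-symmetric $\Omega$,

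$$\operatorname{Hess}f(X_*)[X_*\Omega+X_\perp K]=2X_\perp(K\Lambda-A_\perp K).$$

If $\Lambda$ and $A_\perp$ have disjoint spectra, the invariant subspace is isolated. Then $X_*$ is Morse–Bott, and $\mathcal N$ consists of orthonormal bases of that subspace.

Let $A$ be close to $A(p,1,1,n-p-2)$, and take the invariant subspace of its $p$ eigenvalues near zero. The nonzero Hessian eigenvalues cluster at $a$, $b$ and $-\nu a$. Theorem 1 proves the first statement.

For the second, begin with $A=A(p,p,p,p)$ and $X_*=(I_p;0;0;0)\in St(4p,p)$, where semicolons separate row blocks. In Lemma 4, take $u$ and $w$ to be positive multiples of $(0;I_p;0;0)$ and $(0;0;I_p;0)$. Then $V_*=(0;v_1I_p;v_2I_p;0)$ with $v_1,v_2>0$. For small $t>0$, the set (15) contains

$$B_*=(c_0I_p;c_1I_p;c_2I_p;c_3I_p),\qquad(c_1,c_2,c_3)=(tv_1,tv_2,t^2),\qquad c_0=\sqrt{1-c_1^2-c_2^2-c_3^2}.$$

Fix such a $t$. Choose integers $n_i$ with sum $n$ and $n_i/n\to c_i^2$, and put $A_n=A(n_0,n_1,n_2,n_3)$. For large $n$, every $n_i$ is at least $p$.

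Split $X_0$ into the corresponding row blocks, and take their polar decompositions $X_0^{(i)}=Q_iB_i$, with $Q_i\in St(n_i,p)$. Set

$$Q=\operatorname{diag}(Q_0,Q_1,Q_2,Q_3),\qquad B=(B_0;B_1;B_2;B_3)\in St(4p,p).$$

Then $X_0=QB$, $Q^TQ=I$ and $A_nQ=QA$. Left multiplication by $Q$ preserves objective values and inner products. It commutes with the gradient and the QR retraction, and hence with the intrinsic transport. The run for $(A_n,X_0)$ is therefore $Q$ times the run for $(A,B)$. It has the asserted limit whenever $B\in\mathcal O$.

We may write $X_0=G(G^TG)^{-1/2}$, where $G$ has independent standard normal entries and row blocks $G_i$. Then

$$B_i^2=(G^TG)^{-1/2}G_i^TG_i(G^TG)^{-1/2}.$$

Since $\mathcal O$ is open and independent of $n$, there is $\varepsilon>0$ such that $B\in\mathcal O$ whenever all entries of the four matrices $G_i^TG_i/n-c_i^2I_p$ have modulus below $\varepsilon$. Each entry of $G_i^TG_i$ is a sum of $n_i$ independent subexponential variables, and the expectation of this matrix is $n_iI_p$. Bernstein's inequality and a union bound over the $4p^2$ entries give $\mathbb P(B\notin\mathcal O)\le e^{-cn}$ for large $n$. □

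In these examples, the dominant eigenspace has dimension proportional to $n$. With high probability, the projection of $X_0$ onto it has norm bounded below independently of $n$.

### 5.2. A Sharp Safeguard

For $\Gamma>0$, let ISRNCG($\Gamma$) denote ISRNCG with one change: a step $\alpha$ is accepted only if it satisfies both (3) and

$$\alpha\beta_k\le\Gamma.\tag{17}$$

This test needs no function evaluation. In Lemma 5 and Theorem 3, all parameters of Algorithm 1 are arbitrary, and the trial steps may be any numbers in $[\alpha_{\min},\alpha_{\max}]$. Put

$$\Delta_k=\alpha_kD_k,\qquad\underline\Delta_k=\min\{\Delta_k,\dots,\Delta_{k+m-1}\}.$$

The next lemma follows the argument of [4,5,7], with (17) taken into account.

**Lemma 5.** *For any smooth $f$ on $St(n,p)$, ISRNCG($\Gamma$) is well defined. If it does not terminate, then*

$$0<\beta_k\le D_k/D_{k-1}\quad(k\ge1),\qquad\sum_k\underline\Delta_k<\infty,\qquad\liminf_{k\to\infty}\|g_k\|=0.$$

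**Proof.** We have $D_0=\|g_0\|^2$. With $\chi=s_k\langle g_k,T_k\rangle$, Step 3 gives

$$D_k=\beta_k\big(D_{k-1}+\max\{0,\chi\}-\chi\big)\ge\beta_kD_{k-1}>0.$$

So every line search terminates. By (3), $F_k$ is nonincreasing and $F_{k+m}\le F_k-\delta\underline\Delta_k$. This proves the summability.

Put $q_k=\|\eta_k\|^2/D_k^2$. Squaring $\|\eta_k+g_k\|\le\beta_k\|\eta_{k-1}\|$ and dividing by $D_k^2$ gives

$$q_k+\Big(\frac{\|g_k\|}{D_k}-\frac1{\|g_k\|}\Big)^2\le q_{k-1}+\frac1{\|g_k\|^2}.$$

If $\inf_k\|g_k\|>0$, it follows that $q_k=O(k)$ and $1/D_k=O(\sqrt k)$.

By smoothness and compactness, there is $L$ such that $f(R_X(V))\le f(X)+\langle\operatorname{grad}f(X),V\rangle+L\|V\|^2/2$ for all $X$ and all tangent $V$. Either $\alpha_k=\bar\alpha_k$, or $\alpha_k/\lambda$ violates (3) or (17). Therefore

$$\Delta_k\ge\min\Big\{\alpha_{\min}D_k,\ \frac{2\lambda(1-\delta)}{Lq_k},\ \lambda\Gamma D_{k-1}\Big\}.$$

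The right side is at least a positive multiple of $1/k$, which contradicts the summability. □

**Theorem 3.** *Let $p=1$ and $0<\Gamma\le1$, and let $A$ be any symmetric matrix. Suppose the initial vector $x_0$ is not orthogonal to the dominant eigenspace, and let $e$ be its normalized projection onto that space. Then ISRNCG($\Gamma$), applied to (2), terminates at $e$ or converges to $e$.*

**Proof.** Let $f_*=\min f$, and put

$$v_k=\alpha_k\eta_k,\qquad N_k=\sqrt{1+\|v_k\|^2},\qquad t_k=\alpha_k\beta_ks_k,\qquad\phi_k=\langle e,x_k\rangle,$$

with $t_0=0$. On the sphere,

$$g_k=-2(Ax_k+f_kx_k),\qquad x_{k+1}=\frac{x_k+v_k}{N_k},\qquad T_{k+1}=N_kx_k-x_{k+1},\qquad v_k=-\alpha_kg_k+t_kT_k.\tag{18}$$

In particular, $\|T_{k+1}\|=\|v_k\|$, so $s_{k+1}\alpha_k\le1$. By (17) and the bound on $\beta_k$ in Lemma 5,

$$0<t_k\le\min\{1,\Delta_k/\Delta_{k-1}\}\qquad(k\ge1).\tag{19}$$

Squaring $v_k+\alpha_kg_k=t_kT_k$ gives

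$$\|v_k\|^2\le t_k^2\|v_{k-1}\|^2+2\alpha_k\Delta_k.\tag{20}$$

*Step 1: the dominant component stays positive.* By (18), the projection of $x_k$ onto the dominant eigenspace is $\phi_ke$, and

$$-\langle e,g_k\rangle=2(f_k-f_*)\phi_k,\tag{21}$$

$$N_k\phi_{k+1}=\big(1-t_k+2\alpha_k(f_k-f_*)\big)\phi_k+t_kN_{k-1}\phi_{k-1}.$$

Since $0\le t_k\le1$, induction gives $\phi_k>0$. If the method terminates, (21) shows that $x_k=e$. Assume from now on that it does not terminate.

Let $S_k=1-t_k+t_kN_{k-1}$. Convexity of $t\mapsto\sqrt{1+t^2}$ gives $S_k\ge\sqrt{1+t_k^2\|v_{k-1}\|^2}\ge1$. Thus (20) implies $N_k\le S_k+\alpha_k\Delta_k$, and

$$\phi_{k+1}\ge\frac{S_k+2\alpha_k(f_k-f_*)}{S_k+\alpha_k\Delta_k}\,\min\{\phi_k,\phi_{k-1}\}.\tag{22}$$

*Step 2: along any subsequence on which $\Delta_k\to0$, we have $\limsup(f_{k+1}-f_k)\le0$.* Put $P_{i,k}=t_{i+1}\cdots t_k$, with $P_{k,k}=1$, and $P=\prod_{k\ge1}t_k$. By (19),

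$$\Delta_iP_{i,k}\le\Delta_l\qquad\text{for }i\le l\le k.\tag{23}$$

Suppose first that $P=0$. Iterating (20) yields

$$\|v_k\|^2\le2\alpha_{\max}\sum_{i=0}^k\Delta_iP_{i,k}.$$

By (23), each of the last $m$ terms is at most $\Delta_k$. Each earlier term is at most $\underline\Delta_i$ and tends to zero as $k\to\infty$. Dominated convergence gives $\|v_k\|^2\le2m\alpha_{\max}\Delta_k+o(1)$, which proves the assertion in this case.

Suppose next that $P>0$. Then $P\Delta_i\le\underline\Delta_i$ by (23), so $\Delta_i\to0$. From (18) and $\langle x_k,x_{k+1}\rangle=1/N_k$, we obtain

$$\langle g_k,v_k\rangle-\langle g_{k+1},T_{k+1}\rangle=2(f_{k+1}-f_k).$$

Since $\langle g_k,v_k\rangle<0$,

$$\Delta_{k+1}=\alpha_{k+1}\|g_{k+1}\|^2-t_{k+1}\langle g_{k+1},T_{k+1}\rangle\ge2t_{k+1}(f_{k+1}-f_k).$$

The assertion follows from $t_{k+1}\ge P$.

*Step 3: the objective values converge.* We use the backward induction of [9]. Let $F=\lim F_k$. If $f_{k+1}\to F$ along a sequence of indices tending to infinity, then (3) gives $\Delta_k\to0$ along it. Step 2 and $f_k\le F_k$ then give $f_k\to F$ along it.

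Every block $k,\dots,k+m-1$ contains an index $l(k)$ with $f_{l(k)}=F_{k+m-1}$. Repeating the preceding observation shows that $f_{l(k)-i}\to F$ for $0\le i<m$. Hence $f_k\to F$, and (3) gives $\Delta_k\to0$.

*Step 4: the limit is the minimum.* Suppose $F>f_*$. By Step 3, the fraction in (22) is eventually at least one, so $\inf_k\phi_k>0$. Then (21) gives $\liminf\|g_k\|>0$, contrary to Lemma 5.

Thus $f_k\to f_*$. The component of $x_k$ outside the dominant eigenspace tends to zero, and $\phi_k>0$ gives $x_k\to e$. □

**Corollary 1.** *The conclusion of Theorem 3 holds for all admissible parameters if and only if $\Gamma\le1$. More precisely, for every $\Gamma>1$, Theorem 2 holds for ISRNCG($\Gamma$) with suitable $\gamma$ and $h$, the trial steps (4), and the parameters of Table 1 with $\alpha_{\min}$ decreased if necessary. No decrease is needed when $\Gamma\ge3/2$.*

**Proof.** Theorem 3 covers $\Gamma\le1$. If $\Gamma\ge3/2$, use Assumption 1(a). If $1<\Gamma<3/2$, the values of $\delta,\lambda,\bar\alpha_0$ in Table 1 allow every $\gamma\in(1,\Gamma)$ in Assumption 1(b), with finitely many exceptions.

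In either case, the runs in Theorem 2 satisfy $\alpha_k\beta_k<\gamma\le\Gamma$. Adding (17) therefore leaves them unchanged. □

**Remark 2.** For $p=1$, the failure cannot be produced by the step lengths alone. If the transport term is omitted, then $N_k\le1+\alpha_k\|g_k\|$, and

$$\phi_{k+1}\ge\frac{1+2\alpha_k(f_k-f_*)}{1+\alpha_k\|g_k\|}\,\phi_k.$$

The fraction exceeds one near every non-dominant eigenvector. So no choice of positive steps makes the gradient method converge to such a vector from a start with $\phi_0>0$.

## 6. Conclusions

We have shown that the first-order guarantee for the intrinsic nonmonotone CG method cannot be strengthened to a second-order one. With the published parameters and in exact arithmetic, there are eigenvalue problems on which a random start leads to a wrong eigenspace with probability tending to one. The cause is the backward orientation of the intrinsic transport.

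For one eigenvector, the test $\alpha_k\beta_k\le1$ restores convergence of the scaled method to a global minimizer from every start that is not orthogonal to the dominant eigenspace, and the constant $1$ is optimal. Our proof of this positive result uses the sign of a scalar component and does not cover $p\ge2$. Whether the same test suffices there for almost every initial point remains open.

## References

1. Absil, P.-A.; Mahony, R.; Sepulchre, R. *Optimization Algorithms on Matrix Manifolds*; Princeton University Press: Princeton, NJ, USA, 2008.
2. Sato, H. Riemannian conjugate gradient methods: General framework and specific algorithms with convergence analyses. *SIAM J. Optim.* **2022**, *32*, 2690–2717.
3. Sato, H.; Iwai, T. A new, globally convergent Riemannian conjugate gradient method. *Optimization* **2015**, *64*, 1011–1031.
4. Zhu, X. A Riemannian conjugate gradient method for optimization on the Stiefel manifold. *Comput. Optim. Appl.* **2017**, *67*, 73–110.
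5. Dai, Y.H. A nonmonotone conjugate gradient algorithm for unconstrained optimization. *J. Syst. Sci. Complex.* **2002**, *15*, 139–145.
6. Zhu, X.; Sato, H. Riemannian conjugate gradient methods with inverse retraction. *Comput. Optim. Appl.* **2020**, *77*, 779–810.
7. Mei, Y. An intrinsic scaled Riemannian nonmonotone conjugate gradient method on Stiefel manifold. *Symmetry* **2026**, published 17 March 2026.
8. Barzilai, J.; Borwein, J.M. Two-point step size gradient methods. *IMA J. Numer. Anal.* **1988**, *8*, 141–148.
9. Grippo, L.; Lampariello, F.; Lucidi, S. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.* **1986**, *23*, 707–716.
10. Lee, J.D.; Panageas, I.; Piliouras, G.; Simchowitz, M.; Jordan, M.I.; Recht, B. First-order methods almost always avoid strict saddle points. *Math. Program.* **2019**, *176*, 311–337.
11. O'Neill, M.; Wright, S.J. Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math. Program.* **2019**, *176*, 403–427.
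12. Muşat, A.-A.; Boumal, N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, version of September 2026.
13. Muşat, A.-A.; Boumal, N. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
14. Akaike, H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Stat. Math.* **1959**, *11*, 1–16.
15. Li, Y.; Wang, Q. Counterexamples to R-superlinear convergence of cyclic steepest descent. arXiv:2610.00939, 2026.
16. Dai, Y.H.; Hager, W.W.; Schittkowski, K.; Zhang, H. The cyclic Barzilai–Borwein method for unconstrained optimization. *IMA J. Numer. Anal.* **2006**, *26*, 604–627.
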